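# The Price of Accuracy for Collecting Privacy-Preserving Data under an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—An untrusted principal pays $N$ privacy-sensitive individuals for noisy, unverifiable reports of their private bits, and wants the mean of the bits within $\alpha$ with probability $1-\delta$. The mechanism of Wang, Ying and Zhang needs a symmetric prior with nonzero pairwise covariance, and its payment grows with $N$ and with the inverse covariance. We show that, in a large enough population, neither assumption is needed and both dependences can be removed. As in their model, the prior and the convex privacy cost are known, payments are nonnegative, and accuracy is required in some Nash equilibrium. The cost satisfies a mild growth condition at zero, which linear and quadratic costs meet.**

**We determine the least total expected payment in the worst case over all priors, as $\alpha,\delta\to0$. Let $L=\ln(1/\delta)$. The payment is infinite if $N\alpha^2/L$ tends to a limit below $1/2$, and is $\Theta(L/\alpha^3)$ if the limit is above $1/2$. If $N\alpha^2/L\to\infty$ and $\alpha L^2\to0$, it equals $(\kappa+o(1))L/\alpha^3$ for an explicit constant $\kappa$, which is $2c$ for the cost $c\epsilon$. Mechanisms that compare reports in pairs, like the original one, can be worse by a factor of order $1/(\alpha\delta)$, or fail at every price.**

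## I. Introduction

When individuals add their own noise to data that cannot be verified, a principal can reward a report only by comparing it with other reports. Dependence among the private data is therefore the source of all incentives. Wang, Ying and Zhang [1] turned this into a method of quality control. For a symmetric prior under which two private bits have covariance $D\neq0$, they gave a mechanism in which randomized response at any prescribed privacy level is an equilibrium. Its total payment contains a term proportional to $N/|D|$.

Some loss from weak dependence is unavoidable, since an individual whose bit is independent of the others cannot be induced to reveal anything. However, the principal's objective is only to estimate the mean, and the mean of many nearly independent bits is predictable from the prior. This raises the question that we study. Can the two effects be balanced for *every* prior, and at what price?

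The question is not about covariance alone. Bits can be pairwise independent while their mean is unpredictable. Without symmetry, some individuals are cheap and others expensive. Moreover, an individual may be cheap only if the principal also buys the reports of particular others, who need incentives in turn.

We work in the model of [1] with the assumptions on the prior removed. The accuracy guarantee is with respect to that prior, and the cost function satisfies condition (2) below. With $L=\ln(1/\delta)$, and for small $\alpha$ and $\delta$, our results are as follows.

- **Every prior can be handled.** If $N$ exceeds $L/(2\alpha^2)$ by a constant factor, a total expected payment of $O(L/\alpha^3)$ suffices, and no payment exceeds $O(1/(\alpha\delta))$ (Theorem 1).
- **These bounds are tight.** If $N$ is below $L/(2\alpha^2)$ by a constant factor, no payment suffices for some prior. Above the threshold, the total cannot be improved in order. Neither can the largest payment, if the marginal cost at zero is positive. For pairwise mechanisms the worst-case total is $\Omega(L/(\alpha^4\delta))$, and can be infinite (Theorem 2).
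- **The leading constant is explicit.** When $N\alpha^2/L\to\infty$ and $\alpha L^2\to0$, we find the worst-case price up to a factor $1+o(1)$ (Theorem 3). To first order, no prior is more expensive than a symmetric mixture of two slightly biased coins. For linear costs, the optimum is attained by having every participant flip her bit with probability $(2-\sqrt2)/4\approx0.146$.

The main tool is a decomposition of an arbitrary prior. It separates the individuals into groups whose members can be paid against one another, and a remainder whose sum is predictable.

## II. Related Work

The study of paying for differential privacy began with Ghosh and Roth [5]. Ghosh, Ligett, Roth and Schoenebeck [6] treated unverifiable data, with a trusted analyst and a symmetric prior. The untrusted principal was introduced in [1], which compares its payment with a lower bound as the privacy level $\epsilon$ grows. For $D>0$, expressions (23)–(26) there show that the ratio tends to $1+\mathbb P(S_1=0,S_2=1)/(2D)$. That comparison thus leaves a factor that is unbounded over priors.

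The closest work is the sequel [2]. It assumes that the bits are conditionally independent and identically distributed given a binary state, and finds asymptotically tight payments for privacy and for learning the state. Our Proposition 2 adapts the first-order argument of [1], [2]. The lower half of Theorem 3 is essentially the two-state tradeoff of [2] for weak signals. What is new is that no prior of any form is asymptotically more expensive, together with the population threshold and the separations in Theorem 2. Later work adds negative payments [3] and social learning [4]. We are not aware of an earlier payment bound in this model that holds for all priors.

Our payments belong to the peer prediction family [7], [8]. Placing rewards on the most informative peer reports is an idea of Jurca and Faltings [9]. We do not address equilibrium selection, for which see [10].

The peeling procedure is the standard construction of generalized cores [12]. The use of a random subset in Lemma 2 follows Impagliazzo and Kabanets [13]; see [14] for recent developments. Tail bounds based on weakly dependent subsets appear in [15]. In our setting the dependent subsets are the useful ones, since they are the ones that can be bought.

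## III. Model

There are $N$ players with private bits $S_1,\dots,S_N$, drawn from a commonly known prior $P$. We make no assumption on $P$. It is convenient to write $s_i=2S_i-1$ and to code reports by $\{-1,1,\perp\}$, where $\perp$ means nonparticipation. Bars denote averages, so $\bar s_B$ is the average of $s_i$ over a set $B$, and $\bar s$ is the average over all players.

A strategy $\sigma_i$ gives the distribution of the report $X_i$ for each value of $s_i$. Players randomize independently. The *privacy level* of $\sigma_i$ is the least $\xi\in[0,\infty]$ such that $\sigma_i(x\mid s)\le e^\xi\sigma_i(x\mid -s)$ for all $x,s$. A player using level $\xi$ bears a cost $g(\xi)$. As in [1], $g$ is known, convex, nondecreasing and continuously differentiable, with $g(0)=0$.

A *mechanism* pays player $i$ an amount $R_i(X)\ge0$. A strategy profile is a *Nash equilibrium* if each player maximizes her expected payment minus her cost. Define

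$$K(\epsilon)=2g'(\epsilon)\cosh^2(\epsilon/2),\qquad \kappa=\inf_{\epsilon>0}\frac{K(\epsilon)}{4\tanh^2(\epsilon/2)}. \tag{1}$$

We assume throughout that

$$\kappa>0,\quad\text{or equivalently}\quad \liminf_{\epsilon\to0}g'(\epsilon)/\epsilon^2>0. \tag{2}$$

Then $g(\xi)\to\infty$, and we put $g(\infty)=\infty$.

**Definition 1.** An *$(\alpha,\delta)$-accurate scheme* for $P$ consists of a mechanism, a Nash equilibrium of it, and an estimate computed from the reports that is within $\alpha$ of $\bar S$ with probability at least $1-\delta$. The probability is over the bits and the reports. The *payment* of the scheme is $\sum_i\mathbb E R_i(X)$.

**Definition 2.** The *price of accuracy* $V(N,\alpha,\delta)$ is the supremum over priors $P$ of the infimum of the payments of $(\alpha,\delta)$-accurate schemes for $P$. An infimum over the empty set is $\infty$.

**Definition 3.** A mechanism is *pairwise* if $R_i(x)=\sum_{j\ne i}R_{ij}(x_i,x_j)$ with all $R_{ij}\ge0$.

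In the equilibrium of [1] everyone participates. With peers fixed in advance or drawn at random, the incentives and expected payments there are those of a pairwise mechanism.

We set $a=2\alpha$ and $L=\ln(1/\delta)$. The task is to find an estimate $\hat s$ with $|\hat s-\bar s|\le a$.

## IV. A Payment Mechanism for Arbitrary Priors

Fix $\epsilon>0$, and write $t=\tanh(\epsilon/2)$ and $K=K(\epsilon)$. The *$\epsilon$-strategy* flips $s_i$ with probability $1/(e^\epsilon+1)$. Let $Z_i$ be its output, so that $\mathbb E[Z_i\mid s]=ts_i$, and let $p_i=\mathbb EZ_i$. For the analysis, $Z_i$ is defined for every player, although the principal will observe it only on a set $A$ of her choice.

*The payment mechanism $R^{(A,\epsilon,\gamma)}$:*

1) Players outside $A$ are paid zero.
2) If some member of $A$ reports $\perp$, everyone is paid zero.
3) Otherwise, each $i\in A$ is paid

$$R_i(X)=\frac{Kt}{\rho_i(A)}\begin{cases}\phi_i^+(X_{A\setminus\{i\}}),&X_i=1,\\ \phi_i^-(X_{A\setminus\{i\}}),&X_i=-1,\end{cases} \tag{3}$$

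with the parameters defined next.

### A. Payment Parameterization

The parameter $\gamma\in[0,1/2]$ limits the size of payments. Call a function $\phi$ of $Z_{A\setminus\{i\}}$ *admissible* if $0\le\phi\le1/\gamma$ and $\mathbb E\phi=1$. There is no upper limit when $\gamma=0$. Since $Z$ has full support, the admissible functions form a compact set.

Let $p_i^+(A)$ and $p_i^-(A)$ be the maximum and minimum of $\mathbb E[\phi Z_i]$ over admissible $\phi$, attained at $\phi_i^+$ and $\phi_i^-$. The *spread* of player $i$ against $A$ is

$$\rho_i(A)=\tfrac12\big(p_i^+(A)-p_i^-(A)\big).$$

We have $p_i^-(A)\le p_i\le p_i^+(A)$, and $\rho_i(A)$ is nondecreasing in $A$. When $\gamma=0$, the numbers $p_i^\pm(A)$ are the extreme values of $\mathbb E[Z_i\mid Z_{A\setminus\{i\}}]$.

**Definition 4.** A set $A$ is an *$r$-core* if $\rho_i(A)\ge r$ for every $i\in A$. The empty set is an $r$-core.

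### B. Nash Equilibrium

**Proposition 1.** *Suppose that $\rho_i(A)>0$ for all $i\in A$. It is a Nash equilibrium of $R^{(A,\epsilon,\gamma)}$ for the members of $A$ to use the $\epsilon$-strategy and for the others to report $\perp$. Player $i\in A$ receives $Kt(1+1/\rho_i(A))$ in expectation. If $\gamma>0$, she never receives more than $Kt/(\gamma\rho_i(A))$.*

*Proof.* See Appendix A. □

Thus an $r$-core can be bought for about $Kt/r$ per member.

### C. Estimation Accuracy

The next lemma shows that the players left outside a core are nearly independent.

**Lemma 1.** *Let $r>0$. Every set $B$ of players splits into an $r$-core $H$ and an ordered set $F$ with the following property. For $j\in F$, let $\mu_j$ be the conditional mean of $Z_j$ given $Z_H$ and the earlier coordinates in $F$.*

*(a) If $\gamma=0$, then $\mu_j$ lies in a fixed interval that contains $p_j$ and has length less than $2r$.*

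*(b) If $\gamma>0$, then $\mathbb E(|\mu_j-p_j|-2r)_+\le4\gamma r$.*

*Proof.* See Appendix A. □

The principal applies Lemma 1 to a sample $B$, with $r$ proportional to $\alpha$. She buys the reports of $H$, and replaces each missing report $Z_j$ by $p_j$.

**Theorem 1.** *Let $0<\eta\le1$, $0<\alpha\le\eta/112$, $0<\delta<1$, and*

$$N\ge(1+\eta)\frac{\ln(8/\delta)}{2\alpha^2}.$$

*Every prior has an $(\alpha,\delta)$-accurate scheme with payment at most $C\ln(8/\delta)/\alpha^3$, in which no player is ever paid more than $C/(\alpha\delta)$. The constant $C$ depends only on $g$ and $\eta$.*

*Proof.* See Appendix B. □

### D. Lower Bounds

The lower bounds cover all equilibria, including asymmetric ones, and all estimators. They rest on the following necessary conditions.

**Proposition 2.** *Consider a Nash equilibrium of any mechanism, with privacy levels $\epsilon_1,\dots,\epsilon_N$. Each $\epsilon_i$ is finite, and each strategy is the $\epsilon_i$-strategy followed by a random map. If $\epsilon_i>0$, the following hold.*

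*(a) There is a function $f$ of $X_{-i}$ with $|f|\le\max_xR_i(x)$ and $\mathbb E[s_if]=2K(\epsilon_i)$.*

*(b) If $|\mathbb E[s_i\mid s_{-i}]|\le h$ almost surely, then $h\,\mathbb ER_i\ge K(\epsilon_i)$. For a pairwise mechanism it suffices that $|\mathbb E[s_i\mid s_j]|\le h$ for all $j\neq i$.*

*Proof.* See Appendix A. □

**Theorem 2.**

*(a) If $\alpha,\delta\to0$ and $\limsup N\alpha^2/L<1/2$, then eventually $V(N,\alpha,\delta)=\infty$.*

*(b) Let $\alpha\le1/28$, $\delta\le1/256$ and $N\ge L/(4\alpha^2)$. There is a symmetric prior with $D>0$ for which every $(\alpha,\delta)$-accurate scheme satisfies*

$$\sum_i\mathbb ER_i\ge\frac{\kappa L}{(14\alpha)^3},\qquad \max_{i,x}R_i(x)\ge\frac{g'(0)}{28\alpha\delta}.$$

*If the mechanism is pairwise, then $\sum_i\mathbb ER_i\ge\kappa L/(8\delta(14\alpha)^4)$.*

*(c) Let $N$ be even, $\alpha\le1/6$ and $1\le N\alpha^2<1/(25\delta)$. There is a symmetric prior for which no scheme with a pairwise mechanism is $(\alpha,\delta)$-accurate.*

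*Proof.* See Appendix C. □

The prior in (b) meets all the assumptions of [1]. The separation from pairwise mechanisms therefore holds inside the original model. For small $\delta$, the range in (c) contains a wide interval of population sizes to which Theorem 1 applies.

Theorems 1 and 2 together give the following.

**Corollary 1.** *Let $\alpha,\delta\to0$ with $N\alpha^2/L\to\nu\in[0,\infty]$. If $\nu<1/2$, then eventually $V=\infty$. If $\nu>1/2$, then $V=\Theta(L/\alpha^3)$.*

### E. Asymptotic Optimality in the High Accuracy Regime

**Theorem 3.** *Let $\alpha,\delta\to0$ with $N\alpha^2/L\to\infty$ and $\alpha L^2\to0$. Then*

$$V(N,\alpha,\delta)=(\kappa+o(1))\frac{\ln(1/\delta)}{\alpha^3}.$$

*More precisely, for each fixed $\epsilon>0$, every prior has an $(\alpha,\delta)$-accurate scheme in which all participants use the $\epsilon$-strategy and the payment is at most $(K/(4t^2)+o(1))L/\alpha^3$. The $o(1)$ is uniform over priors. The lower bound holds for symmetric priors with $D>0$, and does not need $\alpha L^2\to0$.*

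*Proof.* See Appendix D. □

For $g(\epsilon)=c\epsilon$, put $y=\sinh^2(\epsilon/2)$. Then $K/(4t^2)=c(1+y)^2/(2y)$, which is least at $y=1$. Hence $\kappa=2c$, attained at $\epsilon=2\ln(1+\sqrt2)$. So although the accuracy objective becomes arbitrarily demanding, the principal does best with a fixed, moderate data quality.

The construction for Theorem 1 does not give this constant. It spends part of the error allowance on sampling and part on the players it discards. Starting from a larger sample makes the sampling error small, but the resulting core is too large to buy, and a subset of a core need not be a core. We therefore break the population into *small* cores, which can be sampled whole. The key step (Lemma 2) shows that the players left over are predictable, with the right constant, once they contain no small core.

## V. Conclusion

Above a sharp population threshold, weak or irregular dependence does not prevent a principal from learning the mean of private bits. Any group that is too expensive to buy is predictable enough to be left out. In the regime of Theorem 3, the resulting worst-case price is $(\kappa+o(1))\ln(1/\delta)/\alpha^3$.

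Our mechanisms use the full prior, and we do not claim that they can be computed efficiently. As in [1], uninformative equilibria also exist. The mechanism of Theorem 3, unlike that of Theorem 1, may make very large payments with very small probability. We leave open whether the constant $\kappa$ is attainable with polynomially bounded payments, and whether the condition $\alpha L^2\to0$ can be dropped.

## Appendix A: Proofs of Propositions 1 and 2 and Lemma 1

The appendices use the following standard facts [16], [17].

- An average of $k$ variables in $[-1,1]$, independent or sampled without replacement, deviates from its mean by more than $x$ with probability at most $2e^{-kx^2/2}$ (Hoeffding).
- A sum of $k$ martingale differences, each conditionally confined to an interval of length $c$, exceeds $x$ with probability at most $e^{-2x^2/(kc^2)}$ (Azuma–Hoeffding).
- For any event $\mathcal E$ and laws $Q,Q'$,

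$$Q(\mathcal E)\ln\big(1/Q'(\mathcal E)\big)\le \mathrm{KL}(Q\Vert Q')+\ln2. \tag{4}$$

*Proof of Proposition 1.* A player outside $A$ gets nothing, so $\perp$ is a best response. For $i\in A$, replacing $\perp$ by $-1$ neither lowers her payment nor raises her privacy level. So consider a strategy of level $\xi$ with values in $\{-1,1\}$, and write $\mathbb E[X_i\mid s_i]=\beta+\tau s_i$.

Adding the privacy constraints for the two outputs gives $1+\tau\le e^\xi(1-\tau)$. That is, $\tau\le\tanh(\xi/2)$, with equality for the $\xi$-strategy. Since $\mathbb E\phi_i^\pm=1$ and $\mathbb E[s_i\phi_i^\pm]=p_i^\pm(A)/t$, her expected payment is

$$\frac{Kt}{\rho_i(A)}\Big(1+\tfrac12\mathbb E[X_i(\phi_i^+-\phi_i^-)]\Big)=\frac{Kt}{\rho_i(A)}+K\tau.$$

The function $K\tanh(\xi/2)-g(\xi)$ is concave on $[0,\infty)$, and by (1) its derivative vanishes at $\epsilon$. So the $\epsilon$-strategy is a best response, and it has $\tau=t$. The bound on the largest payment follows from (3). □

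*Proof of Lemma 1.* Starting from $B$, repeatedly delete a player whose spread against the current set is less than $r$. What remains is an $r$-core $H$. Order the deleted players $F$ in reverse order of deletion. Then each $j\in F$ has spread less than $r$ against $H$ together with her predecessors. Let $p_j^\pm$ refer to that set. Part (a) is immediate.

For (b), let $\mathcal E=\{\mu_j>p_j+2r\}$. If $\mathbb P(\mathcal E)\ge\gamma$, then $\mathbf 1_{\mathcal E}/\mathbb P(\mathcal E)$ is admissible and gives $p_j^+>p_j+2r$, which is impossible. So $\mathbb P(\mathcal E)<\gamma$, and $1+(\mathbf 1_{\mathcal E}-\mathbb P(\mathcal E))/(2\gamma)$ is admissible. This gives

$$\mathbb E[(\mu_j-p_j)\mathbf 1_{\mathcal E}]\le2\gamma(p_j^+-p_j).$$

In the same way, the lower tail contributes at most $2\gamma(p_j-p_j^-)$. The two bounds sum to at most $4\gamma r$. □

*Proof of Proposition 2.* A level of $\infty$ has infinite cost, so $\epsilon_i$ is finite. If $\epsilon_i=0$, the report is independent of $s$ and the first claim is clear. Otherwise, following [11], set

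$$Q(x\mid z)=\frac{e^{\epsilon_i}\sigma_i(x\mid z)-\sigma_i(x\mid-z)}{e^{\epsilon_i}-1}.$$

This is a probability kernel, and $\sigma_i$ is the $\epsilon_i$-strategy followed by $Q$.

Let $R^\pm=\sum_xQ(x\mid\pm1)R_i(x,X_{-i})$ and $f=R^+-R^-$. The $\xi$-strategy followed by $Q$ has level at most $\xi$, and earns

$$\tfrac12\mathbb E[R^++R^-]+\tfrac12\tanh(\xi/2)\,\mathbb E[s_if].$$

By the equilibrium condition, $\xi=\epsilon_i$ maximizes this expression minus $g(\xi)$. Differentiating gives $\mathbb E[s_if]=2K(\epsilon_i)$, which proves (a).

It follows that $\mathbb ER_i\ge\frac12\mathbb E[R^++R^-]\ge\frac12\mathbb E|f|$. The reports $X_{-i}$ are independent of $s_i$ given $s_{-i}$, so $2K(\epsilon_i)\le h\,\mathbb E|f|$. This proves the first part of (b).

In a pairwise mechanism, $f=\sum_jf_j(X_j)$ and $R^++R^-\ge\sum_j|f_j|$. Since $\mathbb E[s_if_j]\le h\,\mathbb E|f_j|$, the same conclusion holds. □

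## Appendix B: Proof of Theorem 1

Put $\theta=\eta/28$, $L'=\ln(8/\delta)$, $r=\theta a$ and $\gamma=\delta/16$. Choose $\epsilon$ so that $1-t^2=\theta^2/2$. Then $t\ge1-\theta$ and $a\le\theta/2$. Let

$$n=\min\{N,\lceil2L'/r^2\rceil\}\ \ge\ 2(1+\eta)L'/a^2.$$

We bound four errors, each outside an event of probability at most $\delta/4$.

*Sampling.* There is a set $B$ of $n$ players with $\mathbb P(|\bar s_B-\bar s|>r)\le\delta/4$. This is trivial if $n=N$. Otherwise Hoeffding's inequality gives the bound on average over a uniformly random $B$, and hence for some $B$.

*Noise.* Given $s$, the variables $Z_i-ts_i$ are independent and centered. They are bounded by $2$ and have variance $\theta^2/2$. By Bernstein's inequality and $r\le\theta^2/2$,

$$\mathbb P(|\bar Z_B-t\bar s_B|>r)\le2\exp\Big(-\frac{nr^2}{\theta^2+4r/3}\Big)\le2e^{-na^2/2}\le\delta/4.$$

*Drift.* Split $B=H\cup F$ by Lemma 1. By part (b) and Markov's inequality, $\sum_F|\mu_j-p_j|\le3rn$ except with probability $4\gamma=\delta/4$.

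*Fluctuation.* The variables $Z_j-\mu_j$, $j\in F$, are martingale differences with conditional range $2$. Since $(1-7\theta)^2(1+\eta)\ge1$,

$$\mathbb P\Big(\Big|\sum_F(Z_j-\mu_j)\Big|>(1-7\theta)an\Big)\le2e^{-(1-7\theta)^2a^2n/2}\le\delta/4.$$

Use $R^{(H,\epsilon,\gamma)}$ with the equilibrium of Proposition 1 and the estimate

$$\hat s=\frac1{nt}\Big(\sum_{i\in H}X_i+\sum_{j\in F}p_j\Big).$$

Outside the four events, $t|\hat s-\bar s_B|\le(1-3\theta)a$. Hence $|\hat s-\bar s|\le(1-3\theta)a/t+\theta a\le a$.

By Proposition 1, the total expected payment is at most $2nK/r\le6KL'/(\theta a)^3$. No payment exceeds $16K/(\theta a\delta)$. Finally, $K$ depends only on $g$ and $\eta$. □

## Appendix C: Proof of Theorem 2

*Part (a).* Let the bits be independent and uniform. Proposition 2(b) with $h=0$, together with (2), shows that every equilibrium has all levels zero. So $\hat s$ is independent of $s$, and by symmetry it fails with probability at least $\mathbb P(\bar s>a)$.

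For some fixed $\eta>0$ we eventually have $Na^2\le2(1-\eta)L$. If $N\le\sqrt L$, then $\mathbb P(\bar s>a)\ge2^{-N}>\delta$.

Otherwise let $Q$ make the signs independent with mean $x=a+L^{1/8}/\sqrt N=o(1)$. Chebyshev's inequality gives $Q(\bar s>a)\ge1-L^{-1/4}$. Also

$$\mathrm{KL}(Q\Vert\mathbb P)=(1+o(1))Nx^2/2\le(1-\eta+o(1))L.$$

By (4), $\mathbb P(\bar s>a)>\delta$ eventually.

*Part (b).* Put $h=7a=14\alpha$. Let $W$ take each of the values $\pm h$ with probability $4\delta$, and be $0$ otherwise. Given $W$, let the signs be independent with mean $W$. Then $\mathbb E[s_is_j]=8\delta h^2$ for $i\neq j$, so $D>0$.

Consider an accurate scheme. Write $t_i=\tanh(\epsilon_i/2)$, and let $\mathbb P_w$ be the law of the reports given $W=w$. Since $Na^2\ge L$, we have $\mathbb P(|\bar s-W|>2a)\le2\delta^2\le\delta$. So $|\hat s-W|\le3a$ except with probability $2\delta$. For $\mathcal E=\{\hat s>h/2\}$, this gives $\mathbb P_h(\mathcal E)\ge1/2$ and $\mathbb P_0(\mathcal E)\le4\delta$.

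By Proposition 2, given $W$ the reports are independent random functions of signs with means $t_iW$. A sign with mean $x$ has divergence at most $x^2$ from a uniform sign. Data processing and (4) therefore give

$$h^2\sum_it_i^2\ge\mathrm{KL}(\mathbb P_h\Vert\mathbb P_0)\ge\tfrac12\ln\frac1{16\delta}\ge\frac L4 .$$

By (1), $\sum_{i:\epsilon_i>0}K(\epsilon_i)\ge4\kappa\sum_it_i^2\ge\kappa L/h^2$.

Now $|\mathbb E[s_i\mid s_{-i}]|\le h$ and $|\mathbb E[s_i\mid s_j]|=8\delta h^2$. Proposition 2(b) gives both bounds on the total payment.

Some player has $\epsilon_i>0$. For her, Proposition 2(a) gives

$$4g'(0)\le2K(\epsilon_i)=\mathbb E[Wf]\le8\delta h\max_xR_i(x).$$

*Part (c).* Let $k$ be the least even integer above $4\alpha N$. Since $\alpha N\ge1/\alpha\ge6$, we have $k\le5\alpha N\le N$, and so $\delta<N/k^2\le1/16$.

Let $\sum_is_i$ take each of the values $\pm k$ with probability $N/(2k^2)$, and be $0$ otherwise. Given the sum, let all arrangements be equally likely. Then $\mathbb Es_i=0$ and $\mathbb E(\sum_is_i)^2=N$, so the bits are pairwise independent.

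By Proposition 2(b), every equilibrium of a pairwise mechanism has all levels zero. The three possible values of $\bar s$ are more than $2a$ apart. An estimate independent of $s$ therefore fails with probability at least $N/k^2>\delta$. □

## Appendix D: Proof of Theorem 3

Fix $\eta\in(0,1/20]$. All claims below hold sufficiently far along the limit in the theorem. Implied constants may depend on $\eta$ and $\epsilon$, but not on the prior. At the end we let $\eta\to0$.

### A. Lower Bound

Put $h=(1+2\eta)a$. Let $W$ be uniform on $\{-h,h\}$, and given $W$ let the signs be independent with mean $W$. Since $Na^2/L\to\infty$, we have $\mathbb P(|\bar s-W|>\eta a)\le\delta$. In an accurate scheme, $\hat s$ therefore has the sign of $W$ except with probability $2\delta$.

By Proposition 2, the reports are obtained by random maps from signs $Z_i$ that, given $W$, are independent with means $t_iW$. Here $t_i=\tanh(\epsilon_i/2)$. Let $\mathbb P_w$ be the joint law of these signs and the reports when the means are $t_iw$. Set $v=h^2\sum_it_i^2/(1-h^2)$.

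Suppose that $\mathbb P_0(\hat s>0)\ge1/2$; the other case is symmetric. The log-likelihood ratio of $\mathbb P_{-h}$ to $\mathbb P_0$ is $\sum_i\ln(1-t_ihZ_i)$. Under $\mathbb P_0$, its mean and variance satisfy

$$\tfrac12\sum_i\ln(1-t_i^2h^2)\ge-v/2,\qquad \sum_i\operatorname{artanh}^2(t_ih)\le v.$$

So it is at least $-v/2-2\sqrt v$ with $\mathbb P_0$-probability at least $3/4$. Hence

$$4\delta\ge\mathbb P_{-h}(\hat s>0)\ge\tfrac14e^{-v/2-2\sqrt v},$$

which gives $v\ge(2-o(1))L$. By Proposition 2(b) and (1), the payment is at least

$$\frac{4\kappa}{h}\sum_it_i^2\ge(8-o(1))\frac{\kappa L}{h^3}=\frac{\kappa-o(1)}{(1+2\eta)^3}\cdot\frac L{\alpha^3}.$$

### B. Decomposition of the Prior

For the upper bound, fix $\epsilon>0$, take $\gamma=0$, and set

$$r=\frac{ta}{1+6\eta},\quad b=\frac r{\eta^5},\quad M=\Big\lceil\frac L{\eta^4r^2}\Big\rceil,\quad q=\eta^2r,\quad m=11qM,\quad n=\frac{2L}{r^2}.$$

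Then $M\le N$, $m=O(L/r)$ and $rL^2\to0$.

Apply Hoeffding's inequality once to the sampling and once to the noise, each with deviation $\eta r$. As in Appendix B, this yields a set $B$ of $M$ players such that

$$\mathbb P(|\bar Z_B-t\bar s|>2\eta r)\le4\delta^2. \tag{5}$$

Apply Lemma 1 to $B$ at level $b$. This gives a $b$-core $H$ and an ordered set $F$. For $j\in F$, write $d_j=Z_j-\mu_j$. These are martingale differences with conditional range $2$ and conditional variance at most $1$. Also $|\mu_j-p_j|\le2b$. Hoeffding's lemma therefore gives, for all real $\lambda_j$,

$$\mathbb E\exp\Big(\sum_{j\in F}\lambda_j(Z_j-p_j)\Big)\le\exp\Big(\sum_{j\in F}\big(\tfrac12\lambda_j^2+2b|\lambda_j|\big)\Big). \tag{6}$$

Now remove from $F$ disjoint nonempty $r$-cores $G_1,G_2,\dots$, each of size at most $m$, for as long as possible. Let $U$ be their union, $u=|U|$, and $J=F\setminus U$. Thus $B$ is the disjoint union of $H$, $U$ and $J$, and $J$ contains no nonempty $r$-core of size at most $m$.

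The principal will buy all of $H$, a sample of the groups $G_k$, and none of $J$.

### C. The Remainder Is Predictable

**Lemma 2.** *There is a number $z$ such that*

$$\mathbb P\Big(\Big|\sum_{j\in J}Z_j-z\Big|>r|J|+\eta rM\Big)\le2\delta^2.$$

*Proof.* Let $T=\sum_JZ_j$. Let $z_+$ be the largest number with $\mathbb P(T\ge z_+)\ge\delta^2$, and $z_-$ the smallest with $\mathbb P(T\le z_-)\ge\delta^2$. Taking $z$ to be their midpoint, it suffices to prove that $(z_+-z_-)/2\le r|J|+\eta rM$.

Let $Z'$ be an independent copy of $Z$, and define

$$Y_j=\Big(1+\frac{Z_j-p_j}2\Big)\Big(1-\frac{Z_j'-p_j}2\Big)\in[0,4],\qquad \Psi=\mathbb E\prod_{j\in J}\big(1+q(Y_j-1)\big).$$

We bound $\Psi$ from both sides.

*Upper bound.* Let $G\subseteq J$ with $|G|\le m$. Lemma 1, applied to $G$ at level $r$, must leave an empty core, so it orders all of $G$. Condition on the earlier coordinates of both copies in this order. Then $Z_j$ and $Z_j'$ are independent, with means $x,x'$ satisfying $|x-x'|<2r$. So the conditional mean of $Y_j$ is at most $e^{(x-x')/2}\le e^r$. It follows that

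$$\mathbb E\prod_{j\in G}Y_j\le e^{r|G|}.$$

If instead $|G|>m$, then $\prod_GY_j\le4^{|G|}\le2^{-m}8^{|G|}$.

Now let $G$ contain each element of $J$ independently with probability $q$. Then $\Psi=\mathbb E\prod_GY_j$, so

$$\Psi\le e^{q|J|(e^r-1)}+2^{-m}e^{7qM}\le2e^{q|J|(e^r-1)}. \tag{7}$$

*Lower bound.* For $j\in J$, put

$$e_j^+=\mathbb E[Z_j-p_j\mid T\ge z_+],\qquad e_j^-=\mathbb E[Z_j-p_j\mid T\le z_-].$$

Then $\sum_J(e_j^+-e_j^-)\ge z_+-z_-$.

Use (6) with $\lambda_j=e_j^\pm$ on $J$ and $\lambda_j=0$ elsewhere. Restrict the expectation to the corresponding tail event and apply Jensen's inequality. This gives

$$-2L+\sum_J(e_j^\pm)^2\le\sum_J\big(\tfrac12(e_j^\pm)^2+2b|e_j^\pm|\big).$$

Since $2b|x|\le x^2/4+4b^2$, we get $\frac14\sum_J(e_j^\pm)^2\le2L+4b^2M$.

Let $\mathcal E$ be the event that $\sum_JZ_j\ge z_+$ and $\sum_JZ_j'\le z_-$. It has probability at least $\delta^4$, and the two copies remain independent given $\mathcal E$. Hence

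$$\sum_J\mathbb E[Y_j-1\mid\mathcal E]=\sum_J\Big(\frac{e_j^+-e_j^-}2-\frac{e_j^+e_j^-}4\Big)\ge\frac{z_+-z_-}2-2L-4b^2M.$$

We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $|q(Y_j-1)|\le3q\le 1/2$. Restricting $\Psi$ to $\mathcal E$ and applying Jensen's inequality again,

$$\ln\Psi\ge-4L+q\Big(\frac{z_+-z_-}2-2L-4b^2M\Big)-9q^2M. \tag{8}$$

Comparing (7) and (8) gives

$$\frac{z_+-z_-}2\le|J|(e^r-1)+2L+4b^2M+9qM+\frac{5L}q.$$

The first three terms sum to $r|J|+O(r^2M)$. The last two sum to at most $14\eta^2rM\le0.7\eta rM$. Since $r\to0$, the claim follows. □

### D. The Small Cores Can Be Sampled

**Lemma 3.** *There is a union $U'$ of groups $G_k$ with $|U'|\le(1+\eta)n$, and a function $\hat T$ of $Z_{U'}$, such that*

$$\mathbb P\Big(\Big|\hat T-\sum_{j\in U}Z_j\Big|>(1+\eta)^2ru\Big)\le\delta/2.$$

*Proof.* If $u\le n$, take $U'=U$. Assume $u>n$, and let $T_k=\sum_{G_k}(Z_j-p_j)$. We first show that, except with probability $2\delta^2$,

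$$\max_k|T_k|\le\eta/r\qquad\text{and}\qquad\sum_kT_k^2\le(1+\eta)u. \tag{9}$$

Let $T_k^\circ=\sum_{G_k}d_j$. Then $|T_k-T_k^\circ|\le2b|G_k|$, and so

$$\max_k|T_k-T_k^\circ|\le2bm=o(1/r),\qquad\sum_k(T_k-T_k^\circ)^2\le4b^2mu=o(u). \tag{10}$$

Put $w=\eta^2/r$, and form the partial sums of the $d_j$ within each group, in the order of $F$. There are at most $M$ such sums, each with at most $m$ terms. The probability that one of them exceeds $w$ in absolute value is at most $2Me^{-w^2/(2m)}$. We have $w^2/m=\Omega(1/(rL))$, and $rL^2\to0$ implies that $1/(rL)$ dominates both $L$ and $\ln M$. So this probability is at most $\delta^2$.

For $j\in U$, let $\Sigma_j$ be the partial sum in the group of $j$ just before $j$. Let $\tilde\Sigma_j=\Sigma_j\mathbf 1\{|\Sigma_j|\le w\}$. When no partial sum exceeds $w$ in absolute value,

$$\sum_k(T_k^\circ)^2=\sum_{j\in U}\big(d_j^2+2d_j\tilde\Sigma_j\big).$$

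Each term on the right has conditional mean at most $1$ and conditional range at most $4+4w\le5w$. By the Azuma–Hoeffding inequality and $u>2L/r^2$, the right side exceeds $(1+\eta/2)u$ with probability at most

$$\exp\Big(-\frac{\eta^2u}{50w^2}\Big)\le\exp\Big(-\frac L{25\eta^2}\Big)\le\delta^2.$$

Together with (10) and the triangle inequality, this proves (9).

Now select each group independently with probability $\pi=n/u$, and let $\chi_k$ indicate selection. Define

$$\hat T=\sum_{j\in U}p_j+\frac1\pi\sum_k\chi_kT_k,\qquad\Delta=\hat T-\sum_{j\in U}Z_j=\sum_k\Big(\frac{\chi_k}\pi-1\Big)T_k.$$

Fix $Z$ satisfying (9). Since $e^x-1-x\le(1+\eta)x^2/2$ for $|x|\le\eta$,

$$\mathbb E_\chi e^{\pm\pi r\Delta}\le\exp\Big(\pi\sum_k\big(e^{\pm rT_k}-1\mp rT_k\big)\Big)\le e^{(1+\eta)^2nr^2/2}.$$

Markov's inequality gives

$$\mathbb P_\chi\big(|\Delta|>(1+\eta)^2ru\big)\le2e^{-(1+\eta)^2nr^2/2}=2\delta^{(1+\eta)^2}.$$

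The failure probability over both $Z$ and $\chi$ is therefore $o(\delta)$. So with probability $1-o(1)$, the selection $\chi$ has failure probability at most $\delta/2$ over $Z$.

The number of selected players has mean $n$. It is thus at most $(1+\eta)n$ with probability at least $\eta/(1+\eta)$. Some selection has both properties, and we fix it. □

### E. Completing the Upper Bound

Let $A=H\cup U'$. By monotonicity, members of $H$ have spread at least $b$ against $A$, and members of $U'$ have spread at least $r$. Use $R^{(A,\epsilon,0)}$ with the equilibrium of Proposition 1, in which $X_i=Z_i$ on $A$, and the estimate

$$\hat s=\frac1{tM}\Big(\sum_{i\in H}X_i+\hat T+z\Big).$$

By (5) and Lemmas 2 and 3, except with probability $6\delta^2+\delta/2\le\delta$,

$$t|\hat s-\bar s|\le2\eta r+\frac{r|J|+\eta rM+(1+\eta)^2ru}M\le(1+6\eta)r=ta.$$

So the scheme is $(\alpha,\delta)$-accurate. By Proposition 1, its payment is at most

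$$Kt\Big[M\Big(1+\frac1b\Big)+(1+\eta)n\Big(1+\frac1r\Big)\Big]=(2+3\eta+o(1))\frac{KtL}{r^3}.$$

Substituting $r=2t\alpha/(1+6\eta)$, this equals

$$\Big(\big(1+\tfrac32\eta\big)(1+6\eta)^3+o(1)\Big)\frac K{4t^2}\cdot\frac L{\alpha^3}.$$

Letting $\eta\to0$ proves the bound for fixed $\epsilon$. Taking the infimum over $\epsilon$ gives $\kappa$, which matches the lower bound. □
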